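\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf1}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\numberwithin{equation}{section}
\title{Approximation Schemes and Threshold Rank for\\Matroid Coverage on Hereditary Graph Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the hereditary graph classes on which maximum vertex coverage has an approximation scheme under every matroid constraint. There are exactly two obstructions: $m$ disjoint three-vertex paths, and an $m$-clique with $m$ pendant leaves at each vertex. If a class omits one graph of each kind, a deterministic algorithm attains the factor $1-\varepsilon$ in time $2^{O(\varepsilon^{-6})}N^{O(1)}$, where $N$ is the input length. The algorithm allows nonnegative vertex rewards and uses only an independence oracle. On every other hereditary class the problem is APX-hard, already for partition matroids. The same dichotomy holds for matroid-constrained maximum cut. We also classify the parameter behind Rezazadeh's spectral guarantee, the number of normalized adjacency eigenvalues below a fixed negative threshold. On a hereditary class its maximum over graphs with at most $n$ vertices is bounded or has order $\log n$, $\sqrt n$, or $n$, and four explicit graph families decide which. Approximation schemes exist well beyond the bounded case. The main algorithmic step uses the rank profile of the matroid to split an instance into nearly independent pieces, each consisting of disjoint cliques and a remainder of bounded threshold rank.
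\end{abstract}

\section{Introduction and related work}
Given a graph and a matroid on its vertices, we want an independent set of the matroid that meets as many edges as possible. Vertices may also carry nonnegative rewards. The factor $3/4$ is attainable on all graphs~\cite{HS23}. Rezazadeh~\cite{R26} showed that the loss is at most $\tau/2+\varepsilon$, in time $(2+q/\varepsilon)^{O(q+1)}N^{O(1)}$, when the normalized adjacency matrix has at most $q$ eigenvalues below $-\tau$. The number of such eigenvalues is the \emph{negative threshold rank}. If it is bounded on a graph class for each $\tau>0$, that class has an approximation scheme which works for all matroids at once.

This raises two questions. Which graph classes satisfy the spectral condition? Is that condition the only source of a scheme for all matroids? We answer both for \emph{hereditary} classes, those closed under vertex deletion. We characterize the spectral condition by excluded induced subgraphs, and we find all the further classes that have a scheme.

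Two mechanisms produce these further classes. Disjoint cliques may have many negative eigenvalues, but a linear program handles them exactly. Nested neighborhoods may contribute a negative eigenvalue at each of logarithmically many degree scales, and no single scale need be negligible. We show that, whatever the matroid, these scales can be separated into bounded groups at small loss. A Ramsey argument then shows that anything beyond these two mechanisms forces a hard family into the class.

\subsection{Preview of the two classifications}
Graphs are finite, simple, and unweighted unless stated otherwise. We use five families.
\begin{itemize}
\item $mK_2$ consists of $m$ disjoint edges, and $mP_3$ of $m$ disjoint three-vertex paths.
\item The \emph{corona} $K_m^*$ is an $m$-clique with $m$ pendant leaves at each clique vertex.
\item The \emph{half graph} $H_m$ has vertices $x_1,\dots,x_m,y_1,\dots,y_m$ and edges $x_iy_j$ for $i\le j$. Adding all edges $y_iy_j$ gives $H_m^+$.
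\end{itemize}
Each family is increasing under induced containment. The induced subgraphs of the $H_m$ are the chain graphs, and those of the $H_m^+$ are the threshold graphs.

Theorem~\ref{thm:main} states that, unless $\mathrm P=\mathrm{NP}$, a hereditary class has a polynomial-time approximation scheme for all matroids if and only if it omits some $mP_3$ and some $K_m^*$. In that case the scheme is \emph{efficient}: the exponent of the input length does not depend on $\varepsilon$.

Theorem~\ref{thm:growth} states that threshold rank is bounded if and only if the class omits some $mK_2$, some $K_m^*$, some $H_m$, and some $H_m^+$. It also gives the order of growth in each remaining case.

\subsection{Earlier results and borrowed methods}
The closest work is~\cite{R26}, from which we take the normalization by a maximum-weight basis and the idea of enumerating projections at that scale. Sellier~\cite{S23} gives a scheme for arbitrary graphs and matroids whose time is exponential in the matroid rank. Our rank is unrestricted.

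Outside the matroid setting, schemes are known for dense instances~\cite{AKK99}, for instances with a bounded degree-normalized Frobenius norm~\cite{FKKV05}, and for bounded threshold rank~\cite{BRS11,GS11,AHRS25}. Section~\ref{sec:bounded} uses subspace enumeration as in~\cite{ABS15,AHRS25}. Its rounding step is a form of pipage rounding~\cite{AS04,CCPV11}; Soma and Yoshida~\cite{SY18} also round a submodular term together with a discrete concave one.

The averaging in Section~\ref{sec:scales} is the shifting method~\cite{B94}. Restricting and contracting along weight classes is familiar from matroid secretary algorithms~\cite{FSZ18}. The Ramsey step in Section~\ref{sec:growth} resembles the unavoidable-submatrix theorem of~\cite{DOOV96}, and the trace bounded there is twice the Randi\'c index $R_{-1}$~\cite{CFK10}. To our knowledge, the two classifications and the splitting in Proposition~\ref{prop:split} are new.

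\paragraph{Why degree classes do not suffice.}
Important edges can join vertices of very different degrees, so a partition into intervals of degrees can cut almost all of them. We instead compare the value $b_i$ of a vertex with the rank $r_i$ of the vertices up to it in decreasing order of value. An important edge $ij$ outside the cliques has $r_i\approx b_j$ and $r_j\approx b_i$. Its endpoints therefore have nearly equal values of $|\log(r_i/b_i)|$, and we shift along this coordinate.

Section~\ref{sec:problem} states a guarantee for graphs with a suitable partition into cliques. Sections~\ref{sec:bounded} and~\ref{sec:scales} prove it. Section~\ref{sec:structure} constructs the partition and completes the dichotomy. Section~\ref{sec:growth} classifies threshold rank, and Section~\ref{sec:examples} compares the two results. The rounding lemma is proved in Appendix~\ref{app:round}.

\section{Problem and the supplied-decomposition guarantee}\label{sec:problem}
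We begin with the structural condition that the algorithm uses. It makes no reference to a graph class.

Let $G=(V,E)$ have degrees $d_v$ and rational rewards $\ell_v\ge0$. Let $M$ be a matroid on $V$, given by an independence oracle, and let $P(M)$ be the convex hull of its independent-set indicators. The word \emph{independent} always refers to the matroid; a vertex set spanning no edge is \emph{stable}. Put $b_v=d_v+\ell_v$, write $b(S)=\sum_{v\in S}b_v$, and let $e(S)$ count the edges inside $S$. We maximize
\begin{equation}\label{eq:obj}
 f(S)=b(S)-\lambda e(S),\qquad \lambda\in\{1,2\},
\end{equation}
over independent sets, and call the maximum $\OPT$. For $\lambda=1$ this is coverage plus rewards. For $\lambda=2$ it is cut size plus rewards.

An instance is thus a triple $(G,b,M)$ with $b\ge d$. Passing to an induced subgraph while retaining $b$ gives another instance, with the same values on surviving sets. We may therefore delete matroid loops and vertices with $b_v=0$. From now on $b>0$.

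Errors are measured against
\[
 \Lambda=\max\{b(S):S\text{ independent}\}.
\]
If $B$ attains $\Lambda$, then $e(B)\le\Lambda/2$. A uniformly random subset of $B$ has expected value $\Lambda/2-\lambda e(B)/4$. Hence
\begin{equation}\label{eq:scale}
 \OPT\ge\Lambda/4.
\end{equation}

Let $\cQ$ be a partition of $V$ into cliques, singletons allowed. Call an edge \emph{residual} if it joins different cliques, and let $E_1$ be the set of residual edges. The partition is a \emph{$C$-decomposition} if
\begin{equation}\label{eq:decomp}
 \#\{(u,v):uv\in E_1,\ b_u\le\alpha,\ b_v\le\beta\}\le C\alpha\beta
 \qquad\text{for all }\alpha,\beta\ge0.
\end{equation}
The pairs are ordered. This property passes to induced subgraphs with $b$ retained.

\begin{theorem}[Supplied-decomposition scheme]\label{thm:supplied}
Fix $C\ge1$. Given an instance of binary length $N$, a $C$-decomposition, and a rational $\varepsilon\in(0,1)$, a deterministic algorithm finds an independent set $S$ with $f(S)\ge(1-\varepsilon)\OPT$ in time $2^{O_C(\varepsilon^{-6})}N^{O(1)}$. The exponent of $N$ is absolute.
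\end{theorem}

In the next two sections, $\eta$ is the reciprocal of a positive integer.

\section{Cliques with a bounded spectral remainder}\label{sec:bounded}
We first treat instances whose residual edges have bounded normalized Frobenius norm. Let $A_1$ be the adjacency matrix of $E_1$ and let $D=\diag(b)$. Assume in this section that, for some $\Phi\ge1$,
\begin{equation}\label{eq:Phi}
 \|D^{-1/2}A_1D^{-1/2}\|_F^2
 =\sum_{(u,v):uv\in E_1}\frac1{b_ub_v}\le\Phi.
\end{equation}
The matroid may have loops here. A few linear measurements then determine the residual term up to a small error.

\begin{lemma}[Cells of nearly constant residual value]\label{lem:cells}
For some $q\le\Phi/\eta^2$, the polytope $P(M)$ is covered by at most $(2q/\eta)^q$ cells (one if $q=0$) such that $\frac12x^\top A_1x$ varies by at most $3\eta\Lambda$ on each cell. Each cell is cut out of $P(M)$ by $2q$ rational inequalities and is computable in polynomial time.
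\end{lemma}
\begin{proof}
Write $\|z\|_D^2=z^\top Dz$. Every $x\in P(M)$ has $\|x\|_D^2\le b^\top x\le\Lambda$. Since $b\ge d$, the matrix $D^{-1/2}A_1D^{-1/2}$ has operator norm at most one. By~\eqref{eq:Phi}, the rational form $\eta^2D-A_1D^{-1}A_1$ has $q\le\Phi/\eta^2$ negative eigenvalues. Symmetric Gaussian elimination yields a rational subspace $U$ of codimension $q$ on which the form is nonnegative. Thus $\|D^{-1/2}A_1z\|\le\eta\|z\|_D$ for $z\in U$.

Compute a rational $D$-orthogonal basis $w_1,\dots,w_q$ of the $D$-orthogonal complement of $U$. The range of $w_k^\top Dx$ on $P(M)$ is found greedily and has length at most $2\|w_k\|_D\sqrt\Lambda$. Divide it into $2q/\eta$ equal intervals. A cell prescribes one interval for each $k$.

Let $x,x'$ lie in one cell, and write $x-x'=z+z'$ with $z\in U$ and $z'$ in its complement. Then $\|z\|_D\le2\sqrt\Lambda$ and $\|z'\|_D\le\eta\sqrt\Lambda$. Consequently $\|D^{-1/2}A_1(x-x')\|\le3\eta\sqrt\Lambda$. Since $\|x+x'\|_D\le2\sqrt\Lambda$, Cauchy--Schwarz gives $\frac12|(x+x')^\top A_1(x-x')|\le3\eta\Lambda$.
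\end{proof}

Let $\psi:[0,\infty)\to[0,\infty)$ interpolate the values $\binom k2$ linearly between integers. It is convex and nondecreasing, and $\psi(t)\ge t(t-1)/2$. The linear program will charge a clique $Q$ the amount $\psi(x(Q))$. Such terms can be rounded without loss when they share no variable with a product term.

\begin{lemma}[Mixed rounding]\label{lem:round}
Let $X_1,\dots,X_k\subseteq V$ be disjoint, with union $X$. Let
\[
 g(x)=g_0(x)-\sum_{j=1}^k c_j\psi(x(X_j))
 -\sum_{\{u,v\}\subseteq V\setminus X}c_{uv}x_ux_v,
\]
where $g_0$ is affine, the last sum is over pairs of distinct vertices, $c_j,c_{uv}\ge0$, and all data are rational. From a rational $x\in P(M)$ one can compute in polynomial time an independent set $S$ with $g(\one_S)\ge g(x)$. The vector $\one_S$ agrees with $x$ on its integral coordinates.
\end{lemma}

In our objective, cliques and residual edges do share variables. We remove the overlap by guessing a bounded number of coordinates and omitting edges of small total effect.

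\begin{proposition}[Bounded remainder]\label{prop:bounded}
Under~\eqref{eq:Phi}, one can find an independent set of value at least $\OPT-12\eta\Lambda$ in time $2^{O(\Phi\eta^{-3}\log(2\Phi))}N^{O(1)}$.
\end{proposition}
\begin{proof}
Call a clique of $\cQ$ \emph{small} if it has at most $1/\eta$ vertices, and \emph{large} otherwise. Let $X$ consist of the vertices $v$ in small cliques with $b_v\le\eta^{-2}$. Let $Z$ consist of all vertices $v$ with more than $\eta b_v$ residual neighbors in $X$. Each $v\in Z$ contributes at least $\eta^3$ to~\eqref{eq:Phi} as a first coordinate. Hence $|Z|\le\Phi/\eta^3$.

For every cell and every zero-one assignment to $Z$, maximize
\[
 b^\top x-\lambda\sum_{Q\in\cQ}\psi(x(Q))
\]
over the points of that cell having that assignment, if there are any. This is a linear program with a polynomial-time separation oracle~\cite{GLS88}. Put
\[
 \widehat e(x)=\sum_{Q\in\cQ}\psi(x(Q))+\tfrac12x^\top A_1x,
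\]
so that $\widehat e(\one_S)=e(S)$. For a branch containing an optimal set, Lemma~\ref{lem:cells} shows that the computed point satisfies
\begin{equation}\label{eq:lp}
 b^\top x-\lambda\widehat e(x)\ge\OPT-3\lambda\eta\Lambda.
\end{equation}

Let $\widetilde E$ consist of the edges inside large cliques and the residual edges that meet $Z$ or avoid $X$. Define
\[
 \widetilde e(x)=\sum_{Q\text{ small}}\psi(x(Q\cap X))
 +\sum_{uv\in\widetilde E}x_ux_v.
\]
In a large clique every vertex has $b_v\ge1/\eta$, and the sum of the products is at most $x(Q)^2/2\le\psi(x(Q))+x(Q)/2$. Therefore
\begin{equation}\label{eq:frac}
 \widetilde e(x)\le\widehat e(x)+\eta\Lambda\qquad(x\in P(M)).
\end{equation}

At an indicator vector, $\widetilde e$ omits two kinds of edges. An edge of the first kind lies in a small clique and has an endpoint $v\notin X$; there are at most $1/\eta\le\eta b_v$ such edges at $v$. An edge of the second kind is residual and joins a vertex $v\notin Z$ to a vertex of $X$; again there are at most $\eta b_v$ for each $v$. Hence every independent $S$ satisfies
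\begin{equation}\label{eq:int}
 e(S)\le\widetilde e(\one_S)+2\eta\Lambda.
\end{equation}

After the guessed values on $Z$ are substituted in the products, $b^\top x-\lambda\widetilde e(x)$ has the form required by Lemma~\ref{lem:round}. Round the point of every branch and return the best set. By~\eqref{eq:lp}--\eqref{eq:int}, its value is at least $\OPT-6\lambda\eta\Lambda$. There are at most $2^{|Z|}(2q/\eta)^q$ branches, which gives the running time.
\end{proof}

\section{Separating scales through the rank profile}\label{sec:scales}
Condition~\eqref{eq:decomp} bounds the sum in~\eqref{eq:Phi} only between two fixed scales of $b$. We now divide an instance into groups that each contain boundedly many scales. Both the graph and the matroid must be cut at small cost.

Assume that $M$ has no loops. Number the vertices so that $b_1\ge\dots\ge b_n>0$, and let $r_i\ge1$ be the rank of $[i]=\{1,\dots,i\}$. Let $r(\beta)$ be the rank of $\{v:b_v\ge\beta\}$. The greedy algorithm gives
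\begin{equation}\label{eq:area}
 \Lambda=\int_0^\infty r(\beta)\,d\beta,
 \qquad\text{and hence}\qquad
 \sum_{a\in\mathbb Z}2^ar(2^a)\le2\Lambda.
\end{equation}
The \emph{level} of vertex $i$ is $\mu_i=\lfloor\log_2(r_i/b_i)\rfloor$. It is nondecreasing in $i$.

One summable sequence bounds both the weight available in a level and the cost of splitting the matroid just before that level.

\begin{lemma}[Level budgets]\label{lem:levels}
There are numbers $\omega_s\ge0$, for $s\in\mathbb Z$, with $\sum_s\omega_s\le4\Lambda$ and the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\mu_p<s\le\mu_{p+1}$, then $r_pb_{p+1}\le\omega_s$.
\item An independent set $S$ contained in level $s$ has $b(S)\le2\omega_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\sigma_s=\max_i\min\{b_i,2^{-s}r_i\}$ and $\omega_s=2^s\sigma_s^2$. By~\eqref{eq:area}, the region $\bigcup_i[0,r_i]\times[0,b_i]$ has area $\Lambda$. It contains the pairwise disjoint triangles
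\[
 \{(\rho,\beta):0<\beta\le\sigma_s,\ 2^{s-1}\beta<\rho\le2^s\beta\},
\]
whose areas are $\omega_s/4$. This bounds the sum.

If $\mu_i\ge s$, then $b_i\le\sigma_s$. If $\mu_i<s$, then $r_i\le2^s\sigma_s$. These two facts give (a). In level $s$ every vertex has $b_i\le\sigma_s$ and $r_i<2^{s+1}\sigma_s$. An independent subset of that level has at most $2^{s+1}\sigma_s$ elements, which gives (b).
\end{proof}

We group the vertices by the absolute value of their level. This keeps the two ends of almost every relevant residual edge together.

\begin{proposition}[Splitting into bounded pieces]\label{prop:split}
Suppose that a $C$-decomposition is given. Put
\[
 L=\lceil\log_2((4C+1)/\eta)\rceil,\qquad h=2L+2,\qquad T=4(2h+1)/\eta.
\]
One can compute $T$ partitions of $V$ into groups $V_k$, together with minors $M_k$ of $M$ on the groups, such that every independent set of $M'=\bigoplus_kM_k$ is independent in $M$. Every group satisfies~\eqref{eq:Phi} with $\Phi=16CT^2$. For at least one of the partitions, every independent set $S$ of $M$ has both of the following properties.
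\begin{enumerate}[label=\textup{(\roman*)}]
\item Some $S'\subseteq S$ is independent in $M'$ and has $b(S\setminus S')\le\eta\Lambda$.
\item At most $3\eta\Lambda$ edges inside $S$ join different groups.
\end{enumerate}
\end{proposition}
\begin{proof}
For $\theta\in\{0,\dots,T-1\}$, place vertex $i$ in group $\lfloor(|\mu_i|+\theta)/T\rfloor$. Call $p$ a \emph{break} if $p$ and $p+1$ lie in different groups. The breaks divide $[n]$ into intervals $(p,p']$. Give each interval the matroid $(M|[p'])/[p]$, and let $M_k$ be the direct sum over the intervals in group $k$. (Here and in the statement, a direct sum of such minors is included in the term.) By successive contraction, independence in $M'$ implies independence in $M$.

A group contains at most $2T$ levels. Within a level, $b$ varies by a factor less than two, because $r_i$ is nondecreasing. If two levels have minimum weights $\alpha$ and $\beta$, then~\eqref{eq:decomp} allows at most $4C\alpha\beta$ ordered residual pairs between them. They contribute at most $4C$ to~\eqref{eq:Phi}. This gives $\Phi=16CT^2$.

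Call an integer $s$ \emph{critical} if $|s|+\theta$ is within distance $h$ of a multiple of $T$. Each $s$ is critical for at most $2h+1$ shifts. By Lemma~\ref{lem:levels}, some shift satisfies
\begin{equation}\label{eq:critical}
 \sum_{s\text{ critical}}\omega_s\le\eta\Lambda.
\end{equation}
Fix this shift; it does not depend on $S$. At a break $p$, the function $s\mapsto\lfloor(|s|+\theta)/T\rfloor$ changes between $s-1$ and $s$ for some $s\in(\mu_p,\mu_{p+1}]$. This $s$ is critical, and different breaks give different integers. Thus
\begin{equation}\label{eq:breaks}
 \sum_{p\text{ a break}}r_pb_{p+1}\le\eta\Lambda.
\end{equation}

Contracting $[p]$ lowers the rank of $S\cap(p,p']$ by at most $r_p$. We can therefore restore independence by deleting at most $r_p$ of its elements, each of weight at most $b_{p+1}$. No deletion is needed in the first interval. Now~\eqref{eq:breaks} proves (i).

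For (ii), call an edge $ij$ \emph{balanced} if both $r_i/b_j$ and $r_j/b_i$ lie in $[2^{-L},2^L]$. We bound three kinds of edges inside $S$ that join different groups, each by $\eta\Lambda$.

\emph{Clique edges.} Such an edge has endpoints $i\le p<j$ for a break $p$. There are at most $r_p$ choices of $i\in S$. If the clique of $i$ contains a vertex $j>p$, it has at most $d_j\le b_{p+1}$ vertices other than $i$. The bound follows from~\eqref{eq:breaks}.

\emph{Balanced residual edges.} Here $(r_i/b_i)(r_j/b_j)\in[2^{-2L},2^{2L}]$, so
\[
 \bigl||\mu_i|-|\mu_j|\bigr|\le|\mu_i+\mu_j|\le h.
\]
If the groups differ, both levels are critical. By Lemma~\ref{lem:levels}(b) and~\eqref{eq:critical}, the vertices of $S$ in critical levels have total degree at most $2\eta\Lambda$. They span at most $\eta\Lambda$ edges.

\emph{Unbalanced residual edges.} The endpoints can be ordered so that $r_i<2^{-L}b_j$ or $b_j<2^{-L}r_i$. For fixed $j$, the first inequality confines $i$ to a prefix of rank less than $2^{-L}b_j$. Summing over $j\in S$ gives at most $2^{-L}\Lambda$ pairs. For the second inequality, suppose that $2^a\le b_i<2^{a+1}$. Then $b_j\le2^{-L}r(2^a)$. By~\eqref{eq:decomp} and~\eqref{eq:area}, the number of pairs is at most
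\[
 \sum_{a\in\mathbb Z}C\,2^{a+1}\,2^{-L}r(2^a)\le4C\,2^{-L}\Lambda.
\]
The two counts sum to at most $\eta\Lambda$ by the choice of $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:supplied}]
Take $\eta=1/\lceil76/\varepsilon\rceil$. For each partition, apply Proposition~\ref{prop:bounded} to every instance $(G[V_k],b,M_k)$, obtaining sets $S_k$. Their union $S$ is independent in $M$. Return the best of the $T$ unions.

Consider a partition with properties (i) and (ii). Applying (i) to an optimal set gives $S'$ with $f(S')\ge\OPT-\eta\Lambda$, since deleting $v$ costs at most $b_v$. The maximum independent weights $\Lambda_k$ of the pieces sum to at most $\Lambda$. Applying (ii) to $S$ gives
\[
 f(S)\ge\sum_kf(S_k)-6\eta\Lambda
 \ge\sum_kf(S'\cap V_k)-18\eta\Lambda
 \ge\OPT-19\eta\Lambda.
\]
By~\eqref{eq:scale} this is at least $(1-\varepsilon)\OPT$. Finally $\Phi=O_C(\varepsilon^{-2}\log^2(2/\varepsilon))$, so Proposition~\ref{prop:bounded} gives the stated time.
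\end{proof}

\section{Excluded induced subgraphs and the dichotomy}\label{sec:structure}
It remains to construct a decomposition when both obstructions are absent, and to prove hardness when either is present. Write $\Gamma(v)$ for the neighborhood of $v$. We may assume that $m\ge2$.

\subsection{Computing the decomposition}
A graph with no induced $P_3$ is a disjoint union of cliques. Excluding $mP_3$ lets us reach such a graph by deleting a set that is light when each vertex is weighted by its inverse degree.

\begin{lemma}[A light hitting set]\label{lem:hit}
Let $J\in\{K_2,P_3\}$, and suppose that $G$ has no induced $mJ$. One can compute in polynomial time a set $Y$ of nonisolated vertices that meets every induced copy of $J$ and satisfies
\begin{equation}\label{eq:light}
 \sum_{y\in Y}\frac1{d_y}\le18m.
\end{equation}
\end{lemma}
\begin{proof}
We use the pricing procedure of~\cite{BE81}. Give each induced copy of $J$ a price, initially zero, and let $z_v$ be the total price of the copies containing $v$. Process the copies in turn, raising each price as far as the constraints $z_v\le1/d_v$ allow. Let $Y$ be the set of nonisolated vertices with $z_v=1/d_v$ at the end. It meets every copy. If $\zeta$ is the total price, then $\sum_{y\in Y}1/d_y\le\sum_vz_v\le3\zeta$.

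Select each copy independently with probability one third of its price. Say that two distinct copies conflict if some edge has one endpoint in each. This includes intersecting copies, because $J$ has no isolated vertex. The expected number of conflicting selected pairs is at most
\[
 \frac19\sum_{uv\in E}z_uz_v
 \le\frac1{18}\sum_vd_vz_v^2
 \le\frac1{18}\sum_vz_v\le\frac\zeta6.
\]
Deleting one copy from each conflicting pair leaves at least $\zeta/3-\zeta/6$ copies in expectation. The remaining copies induce their disjoint union, so $\zeta\le6m$.
\end{proof}

Excluding the corona as well limits the number of vertices that have many neighbors of low degree.

\begin{lemma}[Few hubs at each scale]\label{lem:hubs}
Suppose that $G$ has no induced $mP_3$ and no induced $K_m^*$. Put $\kappa=2m^216^m$. For every real $\alpha\ge1$, fewer than $\kappa\alpha$ vertices have at least $\kappa\alpha$ neighbors of degree at most $\alpha$.
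\end{lemma}
\begin{proof}
Suppose that the set $W$ of such vertices has size at least $\kappa\alpha$, and put $R=4^m$. Choose $w_1,\dots,w_R$ independently and uniformly from $W$. For each $i$, choose $v_{i,1},\dots,v_{i,m}$ independently and uniformly among the neighbors of $w_i$ of degree at most $\alpha$.

Two vertices $v_{i,s}$ with different index pairs are equal or adjacent with probability at most $(\alpha+1)/(\kappa\alpha)\le2/\kappa$. For $j\ne i$, the vertex $w_j$ is adjacent to $v_{i,s}$ with probability at most $\alpha/|W|\le1/\kappa$. These probabilities sum to less than $(m^2R^2+mR^2)/\kappa\le1$. Fix an outcome in which none of the events occurs.

The $w_i$ are then distinct, and they differ from all $v_{j,s}$ because their degrees exceed $\alpha$. By Ramsey's theorem, $m$ of the $w_i$ form a clique or a stable set. Together with their chosen neighbors they induce $K_m^*$ or $m$ disjoint stars with $m$ leaves each. The latter contains an induced $mP_3$. Both cases are excluded.
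\end{proof}

The two lemmas together control all edges that meet the hitting set.

\begin{proposition}[Decomposition from two exclusions]\label{prop:decomp}
Under the hypotheses of Lemma~\ref{lem:hubs}, every set $Y$ satisfying~\eqref{eq:light} has
\begin{equation}\label{eq:weak}
 \sum_{y\in Y}\frac{|\{v\in\Gamma(y):d_v\le\alpha\}|}{d_y}\le19m\kappa\alpha
 \qquad(\alpha\ge0).
\end{equation}
One can compute in polynomial time a partition that is a $38m\kappa$-decomposition for every $b\ge d$.
\end{proposition}
\begin{proof}
For $\alpha<1$ the sum is zero. Otherwise the hubs of Lemma~\ref{lem:hubs} contribute at most one each, and every other $y$ contributes at most $\kappa\alpha/d_y$. This proves~\eqref{eq:weak}.

Take $Y$ from Lemma~\ref{lem:hit} with $J=P_3$. Let $\cQ$ consist of the components of $G-Y$ and the singletons of $Y$. Every residual edge meets $Y$. Since $b\ge d$, inequality~\eqref{eq:weak} bounds the number of pairs in~\eqref{eq:decomp} with $v\in Y$ by $19m\kappa\alpha\beta$. The same bound holds for the pairs with $u\in Y$.
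\end{proof}

\subsection{Hardness of the two obstructions}
One reduction treats both families. Berman, Karpinski, and Scott~\cite{BKS03} proved that, for some $\gamma>0$, it is NP-hard to approximate Max-3SAT within $1-\gamma$, even when each clause has three literals and each literal occurs exactly twice.

\begin{proposition}[Two hard families]\label{prop:hard}
For either value of $\lambda$, approximation within $1-\gamma/7$ is NP-hard on the graphs $mP_3$, and also on the graphs $K_m^*$. This holds with zero rewards and a partition matroid of unit capacities.
\end{proposition}
\begin{proof}
Take such a formula with $k$ variables and $4k/3$ clauses. Its optimum $s^*$ is at least $2k/3$. Create a \emph{center} for each literal. Make $t$ copies of each clause, and for each literal of each copy attach a new leaf to that literal's center. Each center receives $2t$ leaves. The matroid allows one of the two centers of each variable and one of the three leaves of each clause copy. The centers form either a stable set or a clique.

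We can normalize an independent set without lowering its value. First remove each selected leaf whose center is selected; each removal gains $\lambda-1\ge0$. If a variable has no selected center, choose one of its centers, remove that center's selected leaves, and select it. The removal costs at most $2t$. The insertion gains $2t$, and in the clique case a further $2k-1-\lambda j\ge0$, where $j\le k-1$ centers were already selected.

A normalized set defines an assignment in which the selected literals are false. Each selected leaf adds one to the value and witnesses a satisfied clause copy. Conversely, every assignment gives a normalized set with a leaf in each satisfied copy. Hence
\[
 \OPT=c_0+2tk+ts^*,
\]
where $c_0=0$ for stable centers and $c_0=k(2k-1)-\lambda\binom k2\le2k^2$ for a clique. A set of value $\OPT-\Delta$ yields an assignment satisfying at least $s^*-\Delta/t$ clauses.

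Stable centers with $t=1$ give the graph $2kP_3$. A clique with $t=k$ gives $K_{2k}^*$. In both cases $\OPT\le7ts^*$, which proves the claim.
\end{proof}

\subsection{The classification}
The construction and the reduction cover complementary cases.

\begin{theorem}[Hereditary dichotomy]\label{thm:main}
Let $\cG$ be a hereditary graph class, and consider maximum vertex coverage or maximum cut on $\cG$ under a matroid constraint.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\cG$ omits some $mP_3$ and some $K_m^*$, a deterministic algorithm attains the factor $1-\varepsilon$ in time $2^{O_{\cG}(\varepsilon^{-6})}N^{O(1)}$, for every matroid given by an independence oracle and all nonnegative rational rewards.
\item Otherwise, approximation within an absolute constant less than one is NP-hard, even for partition matroids and zero rewards.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (a), choose one $m$ for which both graphs are omitted. By heredity, no member of $\cG$ contains either as an induced subgraph. Apply Proposition~\ref{prop:decomp} and Theorem~\ref{thm:supplied}. In case (b), the class contains one of the two families of Proposition~\ref{prop:hard}.
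\end{proof}

\section{The four growth rates of threshold rank}\label{sec:growth}
The same structural lemmas determine where the spectral condition holds. Delete the isolated vertices of $G$, and let $A$ and $D_G$ be its adjacency and degree matrices. Let $\nu^-(G,\tau)$ and $\nu^+(G,\tau)$ count the eigenvalues of $D_G^{-1/2}AD_G^{-1/2}$ below $-\tau$ and above $\tau$, respectively. Let $\nu^\pm_{\cG}(n,\tau)$ be their maxima over members of $\cG$ with at most $n$ vertices.

\begin{theorem}[Growth of threshold rank]\label{thm:growth}
Let $\cG$ be hereditary and fix $\tau\in(0,1)$. For either sign, the first applicable row gives the growth of $\nu^\pm_{\cG}(n,\tau)$.
\begin{center}\upshape
\begin{tabular}{@{}ll@{}}\toprule
Condition & Growth\\\midrule
$\cG$ contains every $mK_2$ & $\Theta(n)$\\
$\cG$ contains every $K_m^*$ & $\Theta(\sqrt n)$\\
$\cG$ contains every $H_m$, or every $H_m^+$ & $\Theta(\log n)$\\
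None of these holds & $O(1)$\\\bottomrule
\end{tabular}
\end{center}
The constants in the upper bounds are $O_{\cG}(\tau^{-2})$. In particular, boundedness at one threshold implies boundedness at all thresholds.
\end{theorem}

\begin{proof}[Proof of the upper bounds]
The first row is trivial. In the other rows, fix an $m\ge2$ that serves for all the omitted families. Lemma~\ref{lem:hit} with $J=K_2$ gives a vertex cover $Y$ satisfying~\eqref{eq:light}. Summing squared eigenvalues gives
\[
 \tau^2\nu^\pm(G,\tau)\le\sum_{(u,v):uv\in E}\frac1{d_ud_v}\le2\Sigma,
 \qquad
 \Sigma=\sum_{y\in Y}\frac1{d_y}\sum_{v\in\Gamma(y)}\frac1{d_v}.
\]

For the second row, at most $18m\sqrt n$ vertices of $Y$ have degree at most $\sqrt n$, and each contributes at most one to $\Sigma$. The others contribute at most $n^{-1/2}\sum_v d_v/d_v\le\sqrt n$ in total.

For the third row, $G$ has no induced $mP_3$ or $K_m^*$, so~\eqref{eq:weak} applies. The terms with $2^a\le d_v<2^{a+1}$ sum to at most $38m\kappa$. There are at most $1+\log_2n$ such ranges.

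For the last row, let $I=V\setminus Y$, a stable set. Let $I_y$ consist of $m$ neighbors of $y$ in $I$ of lowest degree, or all of them if there are fewer. The terms with $v\in Y$ sum to at most $(18m)^2$, and those with $v\in I_y$ to at most $18m^2$. Let $Y'$ be the set of vertices of $Y$ with more than $m$ neighbors in $I$, and put $\Delta_y=\max_{v\in I_y}d_v$ for $y\in Y'$. The remaining terms sum to at most $\sum_{y\in Y'}1/\Delta_y$.

Order $Y$ uniformly at random. Call $y\in Y'$ \emph{early} if it comes first in $\bigcup_{v\in I_y}\Gamma(v)$. This subset of $Y$ contains $y$ and has at most $m\Delta_y$ elements. Hence some order has early vertices $y_1,\dots,y_k$, listed in that order, with
\[
 k\ge\frac1m\sum_{y\in Y'}\frac1{\Delta_y}.
\]
For $i<j$, the vertex $y_i$ has no neighbor in $I_{y_j}$. In particular, the sets $I_{y_i}=\{v_{i,1},\dots,v_{i,m}\}$ are disjoint.

Color each pair $i<j$ by whether $y_iy_j\in E$ and by the set $\{s:v_{i,s}y_j\in E\}$. Suppose that $m$ indices form a monochromatic set. If the recorded set is empty, their vertices induce $K_m^*$ or $m$ disjoint stars, and the latter contains an induced $mK_2$. If it contains $s$, the vertices $v_{i,s}$ and $y_i$ induce $H_m$ or $H_m^+$. All four graphs are omitted. Ramsey's theorem with $2^{m+1}$ colors therefore bounds $k$, and hence $\Sigma$, in terms of $m$.
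\end{proof}

\begin{proof}[Proof of the lower bounds]
Suppose that $G$ has a spanning subgraph consisting of $k$ disjoint complete bipartite graphs, and that it retains at least a $1-\delta$ fraction of every degree. Let $D_0$ be its degree matrix. The vectors that are constant on each side and opposite on paired sides form a space of dimension $k$. On this space,
\[
 z^\top Az\le-z^\top D_0z+z^\top(D_G-D_0)z\le-(1-2\delta)z^\top D_Gz.
\]
Taking equal values on paired sides gives the corresponding positive bound. Thus $\nu^\pm(G,\tau)\ge k$ whenever $1-2\delta>\tau$. Fix an integer $t\ge2$ with $2/(t-1)<1-\tau$.

For the first row, use $kK_2$ with $\delta=0$. For the second, attach $tk$ leaves to each vertex of a $k$-clique. This induced subgraph of $K_{tk}^*$ has $O(tk^2)$ vertices, and its stars give $\delta\le1/t$.

For the third row, take disjoint sets with
\begin{equation}\label{eq:chain}
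 |U_i|=t^{k-1+i},\qquad |W_i|=t^{k-i}\qquad(1\le i\le k),
\end{equation}
and join $U_i$ completely to $W_j$ when $i\le j$. Leave $\bigcup_jW_j$ stable, or make it a clique. Listing the vertices in the order $U_1,W_1,U_2,W_2,\dots$ embeds this graph as an induced subgraph of some $H_m$ or $H_m^+$, respectively. It has at most $t^{2k}$ vertices. Pair $U_i$ with $W_i$. The set sizes are distinct powers of $t$, and the partner set is the largest one that meets the neighborhood of a vertex. Hence $\delta\le1/(t-1)$.
\end{proof}

\section{Consequences and limits of the classification}\label{sec:examples}
The parameter $q_M(\tau)$ of~\cite{R26} counts negative directions of $A+\tau D$ in the span of basis differences. It is at most $\nu^-(G,\tau)$, because $b\ge d$. With zero rewards and a nontrivial uniform matroid on the nonisolated vertices, that span has codimension one, so $q_M(\tau)\ge\nu^-(G,\tau)-1$. Theorem~\ref{thm:growth} therefore also classifies the worst-case growth of $q_M(\tau)$ over all matroids. Several familiar classes fall between the two classifications.

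\begin{corollary}[Standard classes]
An efficient scheme for all matroids exists on threshold graphs and on chain graphs, where threshold rank grows as $\log n$. For fixed $m$, one also exists on the graphs with no induced $mP_3$ that are bipartite, claw-free, or interval graphs; on these classes threshold rank grows linearly. The problem is APX-hard on forests, cographs, and split graphs.
\end{corollary}
\begin{proof}
Threshold graphs omit $2K_2$ and the four-vertex path, while chain graphs omit $2K_2$ and the triangle. The graph $K_3^*$ contains an induced four-vertex path, a triangle, an induced claw, and an asteroidal triple. It therefore belongs to none of the classes in the first two assertions. The classes in the second assertion contain all matchings. Forests and cographs include every $mP_3$, and split graphs include every $K_m^*$. Apply Theorems~\ref{thm:main} and~\ref{thm:growth}.
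\end{proof}

In~\eqref{eq:chain}, all $k$ paired blocks have exactly $t^{2k-1}$ edges. Thus no bounded number of them accounts for most of the graph. This is why Section~\ref{sec:scales} separates scales instead of discarding them.

The dependence on $\varepsilon$ cannot be polynomial throughout the tractable side.

\begin{proposition}[No fully polynomial scheme]
Unless $\mathrm P=\mathrm{NP}$, some hereditary class of bounded threshold rank has no scheme for all matroids with running time polynomial in $N$ and $1/\varepsilon$.
\end{proposition}
\begin{proof}
Use the reduction of Proposition~\ref{prop:hard} with $t=1$ and a clique of centers. Its graphs have no induced $2K_2$ and no induced four-leaf star. The class defined by these two exclusions falls in the last row of Theorem~\ref{thm:growth}. Exact optimization on it is NP-hard, and the values in the reduction are polynomially bounded integers.
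\end{proof}

If the input may place arbitrary weights on the edges, density gives no help and the classification collapses to a simpler one. In~\eqref{eq:obj}, degrees and $e(S)$ are now weighted.

\begin{proposition}[Arbitrary edge weights]
Allow arbitrary nonnegative rational edge weights on a hereditary class $\cG$. If some $mP_3$ is not a subgraph of any member, the problem is exactly solvable in polynomial time. Otherwise it is APX-hard.
\end{proposition}
\begin{proof}
In the first case, a maximal family of disjoint, not necessarily induced, three-vertex paths covers a set $Z$ of fewer than $3m$ vertices. The edges of $G-Z$ form a matching. Guess the solution on $Z$, which makes all edges meeting $Z$ affine, and charge each matching edge $uv$ its weight times $\lambda\psi(x_u+x_v)$. The resulting linear program agrees with $f$ at integral points, and Lemma~\ref{lem:round} rounds it without loss.

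In the second case, Ramsey's theorem gives a fixed adjacency pattern, within a path and between an earlier and a later path, that occurs for arbitrarily many disjoint paths. Hence $\cG$ contains an explicit graph with a spanning $mP_3$ for every $m$. Give the path edges weight one and all other edges weight zero, and apply Proposition~\ref{prop:hard}.
\end{proof}

\section{Dependencies and scope}
The proofs use Ramsey's theorem, exact rational linear algebra, the hardness result~\cite{BKS03}, and two algorithms from~\cite{GLS88}: submodular function minimization, and exact linear optimization over a rational polyhedron with a separation oracle. No statement rests on numerical experiments.

\paragraph{Scope of the dichotomy.}
Theorem~\ref{thm:supplied} applies to any graph with a $C$-decomposition, but the converse uses heredity. We do not classify families with prescribed nonuniform edge weights, nor do we find the best constant factor on each hard class. The constant $C$ is exponential in $m$, and the exponent $6$ has not been optimized.

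\appendix
\section{Rounding clique terms together with products}\label{app:round}
The proof moves along alternating paths and cycles. Each move changes at most two of the variables that occur in products, and changes them in opposite directions.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $P'$ consist of the points $y\in P(M)$ that agree with $x$ on its integral coordinates and satisfy
\[
 \lfloor x(X_j)\rfloor\le y(X_j)\le\lceil x(X_j)\rceil\qquad(1\le j\le k).
\]
Every term $\psi(y(X_j))$ is affine on $P'$. Start from $y=x$, and suppose that the current point is not integral.

Call $W\subseteq V$ tight if $y(W)$ equals its rank. Tight sets are closed under union and intersection. Take a maximal chain $\varnothing=W_0\subset\dots\subset W_p$ of tight sets. By maximality, every tight set is a union of blocks $W_a\setminus W_{a-1}$.

Form a bipartite multigraph. Its left nodes are these blocks and one free node for $V\setminus W_p$. Its right nodes are the sets $X_j$ with $y(X_j)$ integral and one free node for all other elements. Each fractional coordinate is an edge between the two nodes containing it. A node that is not free has an integral coordinate sum, so its degree is not one. The multigraph therefore contains a cycle or a path joining the two free nodes.

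Let $z$ alternate between $+1$ and $-1$ on this cycle or path, and vanish elsewhere. It sums to zero at every node that is not free. Hence $y+tz\in P'$ for all small $|t|$. All elements outside $X$ belong to the right free node. At most two of them have nonzero entries in $z$, and if there are two, their signs are opposite. Thus $t\mapsto g(y+tz)$ is convex on the segment where $y+tz\in P'$. Move to an endpoint at which the value is at least $g(y)$.

Each move lowers the dimension of the minimal face of $P'$ containing $y$, so there are at most $|V|$ moves. The chain is found by submodular minimization, and the endpoints by linear optimization. The constraints of $P'$ have coefficients in $\{0,\pm1\}$ and integral right sides. A move therefore multiplies a common denominator of $y$ by at most $|V|$, and all encodings remain polynomial. The final integral point is the required indicator vector.
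\end{proof}

\begingroup\small
\begin{thebibliography}{99}
\bibitem{HS23} C.-C. Huang and F. Sellier. Matroid-constrained vertex cover. \emph{Theoret. Comput. Sci.} 965, 2023.
\bibitem{R26} N. Rezazadeh. Matroid-aware spectral certificates for multiplicative coverage approximation. arXiv:2610.17514, 2026.
\bibitem{S23} F. Sellier. Parameterized matroid-constrained maximum coverage. \emph{ESA}, 2023. arXiv:2308.06520.
\bibitem{AKK99} S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. System Sci.} 58, 1999.
\bibitem{FKKV05} W. Fernandez de la Vega, R. Kannan, M. Karpinski, and S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. \emph{STOC}, 2005.
\bibitem{BRS11} B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
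\bibitem{GS11} V. Guruswami and A. K. Sinop. Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives. \emph{FOCS}, 2011.
\bibitem{AHRS25} P. Anderson, S. B. Hopkins, A. Rajaraman, and D. Steurer. Faster MAX-CUT on bounded threshold rank graphs. arXiv:2511.11499, 2025.
\bibitem{ABS15} S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM} 62, 2015.
\bibitem{AS04} A. A. Ageev and M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} 8, 2004.
\bibitem{CCPV11} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{SY18} T. Soma and Y. Yoshida. A new approximation guarantee for monotone submodular function maximization via discrete convexity. \emph{ICALP}, 2018.
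\bibitem{B94} B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM} 41, 1994.
\bibitem{FSZ18} M. Feldman, O. Svensson, and R. Zenklusen. A simple $O(\log\log(\mathrm{rank}))$-competitive algorithm for the matroid secretary problem. \emph{Math. Oper. Res.} 43, 2018.
\bibitem{DOOV96} G. Ding, B. Oporowski, J. Oxley, and D. Vertigan. Unavoidable minors of large 3-connected binary matroids. \emph{J. Combin. Theory Ser. B} 66, 1996.
\bibitem{CFK10} M. Cavers, S. Fallat, and S. Kirkland. On the normalized Laplacian energy and general Randi\'c index $R_{-1}$ of graphs. \emph{Linear Algebra Appl.} 433, 2010.
\bibitem{GLS88} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{BE81} R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. \emph{J. Algorithms} 2, 1981.
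\bibitem{BKS03} P. Berman, M. Karpinski, and A. D. Scott. Approximation hardness of short symmetric instances of MAX-3SAT. ECCC Report TR03-049, 2003.
\end{thebibliography}
\endgroup
\end{document}
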